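\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{deff}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}_c}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dG}{\widetilde{G}_{\phi}^{orlicz}}
\newcommand{\dO}{\widetilde{\Omega}_{\phi}^{orlicz}}

\begin{document}

\title{Inverse Santal\'o inequalities for the $f$-divergence and lower bounds for dual Orlicz geominimal surface areas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou and Ye bounded the dual functional Orlicz geominimal surface area from above, and left open its value at Gaussian measures when the convex function $\phi$ is not decreasing. For $\phi(t)=t^\alpha$ with $\alpha>1$, we determine how far their bound can be improved, up to a factor $C^n$ with $C$ absolute. At Gaussian measures on $\R^n$, the ratio of the true value to the bound lies between $\kappa^n$ and $(4/5)^n$, where $\kappa>0$ depends on neither $n$ nor $\alpha$. Over all admissible log-concave measures, the infimum of the ratio has order $\alpha^{-n}$. Both lower bounds come from an inverse Santal\'o inequality with a rate-distortion term. We also prove a Bourgain-Milman inequality that involves only the part of a convex body outside a centered ellipsoid. It determines the dual Orlicz geominimal surface area of such an ellipsoid up to $C^n$ whenever $\phi(t^{1/n})$ is convex. An example shows that, for Gaussian measures, no estimate of this kind is uniform over all convex $\phi$.
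\end{abstract}

\begin{IEEEkeywords}
Bourgain-Milman inequality, dual Brunn-Minkowski theory, $f$-divergence, geominimal surface area, log-concave function, rate distortion.
\end{IEEEkeywords}

\section{Introduction}

Let $P$ and $Q$ be finite measures on $\R^n$ with positive densities $p$ and $q$. We identify measures with their densities. The $f$-divergence generated by a convex function $\phi:(0,\infty)\to(0,\infty)$ is
$$D_\phi(Q,P)=\int_{\R^n}\phi\Big(\frac qp\Big)\,p\,dx.$$
Write $\mu(q)=\int q\,dx$ and $\gamma_n(x)=e^{-|x|^2/2}$. The polar of $q=e^{-\psi}$ is $q^\circ=e^{-\psi^*}$, where $\psi^*(y)=\sup_x(\langle x,y\rangle-\psi(x))$. Let $\cL$ be the set of log-concave functions, and let $\cD$ be the set of positive functions with $0<\mu(q)\mu(q^\circ)\le(2\pi)^n$. By the functional Blaschke-Santal\'o inequality \cite{akm}, $\cD$ contains every positive, even, integrable log-concave function.

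Hou and Ye \cite[Section V]{hy} introduced the dual functional Orlicz geominimal surface area
$$\dG(P)=\inf_{Q\in\cD\cap\cL}D_\phi\Big(\frac{\mu(q^\circ)}{\mu(\gamma_n)}\,Q,\ P\Big).$$
The corresponding affine surface area $\dO(P)$ is the infimum over all of $\cD$. For $P\in\cD\cap\cL$, their upper bound is
\begin{equation}\label{ratio}
\Theta_\phi(P):=\frac{\dG(P)}{\mu(p)\,\phi\big(\mu(p^\circ)/\mu(\gamma_n)\big)}\le1.
\end{equation}
For decreasing $\phi$ they showed that equality holds at the Gaussians $(\gamma_n\circ c)(x)=\gamma_n(cx)$, $c>0$. For the other strictly convex functions they left the value at Gaussians undetermined. The computation for ellipsoids in \cite[Corollary 4.1]{ye} has the same restriction. This paper is about the size of $\Theta_\phi$ in the remaining case. We write $\Theta_\alpha$ when $\phi(t)=t^\alpha$.

For $\alpha=1$, a lower bound is an inverse Santal\'o inequality. Let $V_n$ denote volume, $B$ the Euclidean unit ball, and $\omega_n=V_n(B)$. Bourgain and Milman \cite{bm} proved that there is an absolute constant $c_0>0$ with
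\begin{equation}\label{BM}
V_n(K)V_n(K^\circ)\ge c_0^n\,\omega_n^2
\end{equation}
for all $n\ge 1$ and all convex bodies $K\subset\R^n$ with the origin in the interior. Here $K^\circ$ is the polar body. The functional form is due to Klartag and Milman \cite{km} and to Fradelizi and Meyer \cite{fm1}: there is an absolute constant $m>0$ with
\begin{equation}\label{IS}
\int e^{-F}\int e^{-F^*}\ge m^n
\end{equation}
for all lower semicontinuous convex $F$ on $\R^n$ with $0<\int e^{-F}<\infty$. Mahler's conjecture, a proof of which is given in the preprint \cite{oa}, implies that one can take $m=e$ \cite{fm2}. Our proofs work with any valid $m$. Throughout,
$$\kappa=\frac{m}{32\pi e}.$$

Jensen's inequality and (\ref{IS}) give $\Theta_\alpha\ge(m/2\pi)^{\alpha n}$. Even with the sharp $m$, this bound decays exponentially in $\alpha$. We show that the true behaviour, for all $n\ge1$, $c>0$ and $\alpha>1$, is
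\begin{equation}\label{summary}
\kappa^n\le\Theta_\alpha(\gamma_n\circ c)\le\Big(\frac45\Big)^n,
\qquad
\Big(\frac{2\kappa}{\alpha}\Big)^n\le\inf_{P\in\cD\cap\cL}\Theta_\alpha(P)\le\Big(\frac{2e}{\alpha}\Big)^n .
\end{equation}
Both lower bounds follow from one inequality, Theorem \ref{main}. The factor $\alpha^n$ between them is supplied by a rate-distortion function of the source $p^\circ$. The Gaussian lower bound $\kappa^n$ extends to every convex $\phi$ for which $\log\phi(e^s)$ is convex in $s$. No positive lower bound holds for all convex $\phi$, even in a fixed dimension.

For convex bodies no extra condition of this kind is needed. We prove that
\begin{equation}\label{relative}
\frac{\omega_n^2}{V_n(K^\circ)}\le V_n(\cE)+C^n\,V_n(K\setminus\cE)
\end{equation}
for all $n\ge2$, all convex bodies $K$ with the origin in the interior, and all ellipsoids $\cE$ centered at the origin. Shrinking $\cE$ to a point gives back (\ref{BM}), up to the constant. Unlike (\ref{BM}) or Mahler's inequality, (\ref{relative}) is an equality at $K=\cE$, so it remains informative for bodies arbitrarily close to $\cE$.

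Several earlier ideas enter the proofs. Gozlan \cite{goz} expressed inverse Santal\'o inequalities in terms of entropy and optimal transport, and Nakamura and Tsuji \cite{nt} related them to Gaussian hypercontractivity. We regularize the Legendre transform by a logarithmic Laplace transform, as in the $L^p$-polarity of \cite{bmr}. Lemma \ref{transport} is a known transport estimate. Lemma \ref{caps} is a version of the inequality for dual caps of Arya, da Fonseca and Mount \cite[Lemma 3.3]{afm}. We prove both lemmas in the forms that we need.

\section{An inverse Santal\'o inequality for the $f$-divergence}

We use $h$ for differential entropy and $I$ for mutual information, with natural logarithms; see \cite{ct}. Jensen's inequality gives
\begin{equation}\label{gibbs}
\log\int e^{-U}\ge h(X)-\EE\, U(X)
\end{equation}
whenever the two terms on the right are finite. Equality holds if the density of $X$ is proportional to $e^{-U}$. For a convex function $\psi$, put
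$$d_\psi(x,z)=\psi(x)+\psi^*(z)-\langle x,z\rangle\ \ge0 .$$

\subsection{Two couplings}

The first lemma applies (\ref{IS}) separately at every point of the dual space.

\begin{lem}\label{local}
Let $\alpha>1$ and $k>0$. Let $\psi$ be convex and continuous on $kB$, and equal to $+\infty$ elsewhere. Put
$$g(z)=\frac1\alpha\log\int e^{\alpha(\langle x,z\rangle-\psi(x))}\,dx,$$
and let $(X,Z)$ have density proportional to
$$\exp\big(\alpha\langle x,z\rangle-\alpha\psi(x)-(\alpha+1)g(z)\big).$$
Then $Z$ has density proportional to $e^{-g}$, one has $\EE[X\,|\,Z]=\nabla g(Z)$, and
\begin{equation}\label{local-ineq}
h(X|Z)+h(Z|X)-\alpha\,\EE\, d_\psi(X,Z)\ge n\log\frac{m}{8\alpha}.
\end{equation}
\end{lem}

\begin{proof}
The function $g$ is smooth and convex, and $|\nabla g|\le k$. For each $k'<k$, integrating only over $\{x\in kB:\langle x,z\rangle\ge k'|z|\}$ shows that $g(z)-k'|z|$ is bounded below. So the joint density is well defined. The logarithms of the joint density and of its two marginals are $O(1+|z|)$ on $kB\times\R^n$, and hence all entropies are finite. Integrating in $x$ gives the law of $Z$, and differentiating $g$ gives $\EE[X\,|\,Z]=\nabla g(Z)$.

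Write $f=\psi^*$ and $J_s(z)=\int e^{-s\,d_\psi(x,z)}dx$. Then $g=f+\alpha^{-1}\log J_\alpha$. Given $Z=z$, the density of $X$ is $e^{-\alpha d_\psi(x,z)}/J_\alpha(z)$, so
\begin{equation}\label{hXZ}
h(X|Z)-\alpha\,\EE\, d_\psi(X,Z)=\EE\log J_\alpha(Z).
\end{equation}
The convex function $d_\psi(\cdot,z)$ vanishes at some point $x_0$. Thus $d_\psi(x_0+\lambda(x-x_0),z)\le\lambda\, d_\psi(x,z)$ for $0<\lambda\le1$. A change of variables with $\lambda=s/\alpha$ gives
\begin{equation}\label{doubling}
s^nJ_s(z)\le\alpha^nJ_\alpha(z),\qquad 0<s\le\alpha .
\end{equation}
For all $x\in kB$ and $z,w\in\R^n$,
$$\langle x,z+w/2\rangle-\psi(x)\le\tfrac12f(z)+\tfrac12f(z+w)-\tfrac12d_\psi(x,z).$$
Insert this into the definition of $g$, and use (\ref{doubling}) with $s=\alpha/2$. The result is
\begin{equation}\label{midpoint}
g(z+w/2)-g(z)\le\tfrac12\big(f(z+w)-f(z)\big)+\frac n\alpha\log2 .
\end{equation}

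Let $\theta(z|x)$ be the conditional density of $Z$ given $X=x\in kB$. Fix $x$ and $z$, put $s=(\alpha+1)/2$, and define
$$F(w)=s\big(f(z+w)-f(z)\big)-\frac\alpha2\langle x,w\rangle .$$
By (\ref{midpoint}) and $(\alpha+1)/\alpha\le2$,
$$\frac1{\theta(z|x)}=2^{-n}\int e^{\frac\alpha2\langle x,w\rangle-(\alpha+1)(g(z+w/2)-g(z))}\,dw\ \ge\ 8^{-n}\int e^{-F}.$$
The function $F$ is finite and convex, and $e^{-F}$ is integrable by the last display. Its Legendre transform satisfies
$$F^*(s\xi-\alpha x/2)=s\,d_\psi(\xi,z),\qquad \xi\in\R^n.$$
Since $s\le\alpha$, inequality (\ref{doubling}) gives $\int e^{-F^*}=s^nJ_s(z)\le\alpha^nJ_\alpha(z)$. Now (\ref{IS}) yields
$$\theta(z|x)\le\Big(\frac{8\alpha}m\Big)^nJ_\alpha(z).$$
Therefore $h(Z|X)+\EE\log J_\alpha(Z)\ge n\log(m/8\alpha)$. Together with (\ref{hXZ}), this is (\ref{local-ineq}).
\end{proof}

The second lemma comes from the transport proof of the logarithmic Sobolev inequality \cite{ce}. It also appears in the theory of moment measures \cite{ck,san}.

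\begin{lem}\label{transport}
Let $Z$ have density $\rho$ proportional to $e^{-g}$, where $g$ is smooth and convex with bounded gradient. Let $\nu$ be a log-concave probability density. Then $\EE\langle\nabla g(Z),Z\rangle=n$, and there is a function $Y$ of $Z$ that has density $\nu$ and satisfies
$$\EE\langle\nabla g(Z),Y\rangle\ge n+h(Y)-h(Z).$$
\end{lem}

\begin{proof}
The identity is an integration by parts. By the theorems of Brenier and McCann \cite[Chapters 2 and 4]{vil}, there is a convex function $\varphi$ such that $Y=\nabla\varphi(Z)$ has density $\nu$ and
$$\rho=\nu(\nabla\varphi)\det\nabla^2\varphi$$
almost everywhere, where $\nabla^2\varphi$ is the Alexandrov Hessian. Since $\rho>0$, the function $\varphi$ is finite on $\R^n$. Let $\Delta\varphi$ be the trace of this Hessian. Then
$$h(Y)-h(Z)=\EE\log\det\nabla^2\varphi(Z)\le\EE\,\Delta\varphi(Z)-n .$$
The distributional Laplacian of $\varphi$ is a nonnegative measure whose absolutely continuous part is $\Delta\varphi$. Let $\eta_j=\eta(\cdot/j)$, where $0\le\eta\le1$ is smooth, compactly supported and equal to $1$ near the origin. Then
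$$\int\eta_j\,\rho\,\Delta\varphi\le\int\langle\eta_j\nabla g-\nabla\eta_j,\nabla\varphi\rangle\,\rho .$$
As $\EE|Y|<\infty$, letting $j\to\infty$ gives $\EE\,\Delta\varphi(Z)\le\EE\langle\nabla g(Z),Y\rangle$.
\end{proof}

\subsection{The inequality}

If $p$ is positive, log-concave and integrable, then $0<\mu(p^\circ)<\infty$. We regard $p^\circ$ as an information source.

\begin{deff}
Let $p=e^{-\chi}$ be positive, log-concave and integrable. For $s>0$, put
$$\cR_p(s)=\inf\big\{I(X;Y)+s\,\EE\, d_\chi(X,Y)\big\},$$
where the infimum is over all pairs of random vectors in $\R^n$ such that $Y$ has density $p^\circ/\mu(p^\circ)$.
\end{deff}

This is the Lagrangian form of the rate-distortion function for the distortion $d_\chi$. Clearly $\cR_p(s)\ge0$.

\begin{thm}\label{main}
Let $\alpha>1$, and let $p,q$ be positive, log-concave and integrable on $\R^n$. Then
\begin{equation}\label{main-ineq}
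\mu(q^\circ)^\alpha\,\mu(p^\circ)^{1-\alpha}\int q^\alpha p^{1-\alpha}\,dx\ \ge\ \Big(\frac m{8e\alpha}\Big)^n\exp\Big(2\,\cR_p\Big(\frac{\alpha-1}2\Big)\Big).
\end{equation}
\end{thm}

\begin{proof}
The polars of the functions $q\mathbf 1_{kB}$ are integrable, and they decrease to $q^\circ$ as $k\to\infty$. It is therefore enough to prove (\ref{main-ineq}) for $q=e^{-\psi}$ with $\psi$ as in Lemma \ref{local}. Write $p=e^{-\chi}$. Take $(X,Z)$ from that lemma, and take $Y$ from Lemma \ref{transport} with $\nu=p^\circ/\mu(p^\circ)$.

Let $L$ be the logarithm of the left side of (\ref{main-ineq}). Apply (\ref{gibbs}) to $\int q^\alpha p^{1-\alpha}$ with $X$, and to $\mu(q^\circ)$ with $Z$. Apply its equality case to $\mu(p^\circ)$ with $Y$. All terms are finite, and we obtain
\begin{align*}
L\ \ge\ & h(X)+\alpha h(Z)-(\alpha-1)h(Y)\\
&-\alpha\,\EE\big[\psi(X)+\psi^*(Z)\big]+(\alpha-1)\,\EE\big[\chi(X)+\chi^*(Y)\big].
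\end{align*}
Since $\EE[X\,|\,Z]=\nabla g(Z)$ and $Y$ is a function of $Z$, Lemma \ref{transport} gives
\begin{align*}
\EE\big[\psi(X)+\psi^*(Z)\big]&=\EE\, d_\psi(X,Z)+n,\\
\EE\big[\chi(X)+\chi^*(Y)\big]&\ge\EE\, d_\chi(X,Y)+n+h(Y)-h(Z).
\end{align*}
On substitution, the entropy terms of order $\alpha$ cancel:
$$L\ge h(X)+h(Z)-n-\alpha\,\EE\, d_\psi(X,Z)+(\alpha-1)\,\EE\, d_\chi(X,Y).$$
Now $h(X)+h(Z)=h(X|Z)+h(Z|X)+2I(X;Z)$, and $I(X;Z)\ge I(X;Y)$ by the data processing inequality. So (\ref{local-ineq}) gives
$$L\ge n\log\frac m{8e\alpha}+2I(X;Y)+(\alpha-1)\,\EE\, d_\chi(X,Y).$$
This implies (\ref{main-ineq}).
\end{proof}

\section{Lower bounds and examples for the dual functional Orlicz geominimal surface area}

Let $P\in\cD\cap\cL$ and $\alpha>1$. By definition,
\begin{equation}\label{theta}
\Theta_\alpha(P)=\inf_{q\in\cD\cap\cL}\ \frac1{\mu(p)}\Big(\frac{\mu(q^\circ)}{\mu(p^\circ)}\Big)^\alpha\int q^\alpha p^{1-\alpha}\,dx .
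\end{equation}
Since $\mu(p)\mu(p^\circ)\le(2\pi)^n$, Theorem \ref{main} gives
\begin{equation}\label{theta-lower}
\Theta_\alpha(P)\ge\Big(\frac{2\kappa}\alpha\Big)^n\exp\Big(2\,\cR_p\Big(\frac{\alpha-1}2\Big)\Big).
\end{equation}
Polarity commutes with tensor products, so the expression minimized in (\ref{theta}) is multiplicative under them. It will be enough to construct examples on the line.

\subsection{Log-concave measures}

\begin{thm}\label{worst}
For all $n\ge1$ and $\alpha>1$,
$$\Big(\frac{2\kappa}\alpha\Big)^n\le\inf_{P\in\cD\cap\cL}\Theta_\alpha(P)\le\Big(\frac{2e}\alpha\Big)^n .$$
\end{thm}

\begin{proof}
The lower bound follows from (\ref{theta-lower}) and $\cR_p\ge0$. For the upper bound, let $n=1$, $q(x)=e^{-|x|}$ and $p=e^{-\chi}$, where
$$\chi(x)=|x|-\frac2\alpha\log\Big(1+\frac{\alpha|x|}2\Big).$$
Both $p$ and $q$ are positive, even, integrable and log-concave, so they belong to $\cD$. As $q\le p\le1$, we have $\mu(p)\ge2$ and
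$$\int q^\alpha p^{1-\alpha}\,dx\le\int\Big(1+\frac{\alpha|x|}2\Big)^{-2}dx=\frac4\alpha .$$
For $|y|<1$,
$$\chi^*(y)=-\frac2\alpha\big(|y|+\log(1-|y|)\big).$$
The mean of this function on $(-1,1)$ is $1/\alpha$. Hence $\mu(p^\circ)\ge2e^{-1/\alpha}$ by Jensen's inequality, while $\mu(q^\circ)=2$. The expression in (\ref{theta}) is therefore at most $2e/\alpha$. Tensor powers give the result for every $n$.
\end{proof}

When the Hessian of $-\log p$ is pinched, the rate-distortion term removes the dependence on $\alpha$.

\begin{thm}\label{pinched}
Let $p=e^{-\chi}\in\cD$, where $\chi$ is of class $C^2$ and $a\,\mathrm{Id}\le\nabla^2\chi\le b\,\mathrm{Id}$ on $\R^n$ for some $0<a\le b$. Then $\Theta_\alpha(P)\ge(\kappa a/b)^n$ for every $\alpha>1$.
\end{thm}

\begin{proof}
We use Shannon's lower bound for the rate-distortion function. The upper bound on the Hessian gives $d_\chi(x,y)\ge|y-\nabla\chi(x)|^2/(2b)$. Hence
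$$\int e^{-s\,d_\chi(x,y)}\,dy\le(2\pi b/s)^{n/2}\qquad\text{for all }x.$$
Let $(X,Y)$ be a pair in the definition of $\cR_p(s)$ for which both terms are finite. Applying (\ref{gibbs}) conditionally on $X$, we get
$$I(X;Y)+s\,\EE\, d_\chi(X,Y)\ge h(Y)-\frac n2\log\frac{2\pi b}s .$$
The Fisher information of $Y$ is $\mathcal I(Y)=\EE\,\Delta\chi^*(Y)\le n/a$. Stam's inequality $e^{2h(Y)/n}\,\mathcal I(Y)\ge2\pi en$ \cite{stam} then gives $h(Y)\ge\frac n2\log(2\pi ea)$. For $s=(\alpha-1)/2$, it follows that
$$e^{2\cR_p(s)/n}\ge\max\Big\{1,\frac{esa}b\Big\}\ge\frac ab\max\{1,\alpha-1\}\ge\frac{a\alpha}{2b}.$$
Now apply (\ref{theta-lower}).
\end{proof}

\subsection{Gaussian measures}

The map $q\mapsto q\circ c$ preserves $\cD$ and $\cL$, and multiplies $\mu(q^\circ)$ by $c^n$. So $\Theta_\phi(\gamma_n\circ c)=\Theta_{\phi(c^n\cdot)}(\gamma_n)$, and we may take $c=1$ in the proofs. Let $G$ be a standard Gaussian vector, and put
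$$W_q=\frac{\mu(q^\circ)}{\mu(\gamma_n)}\cdot\frac{q(G)}{\gamma_n(G)} .$$
Then
\begin{equation}\label{W}
\Theta_\phi(\gamma_n)=\inf_{q\in\cD\cap\cL}\frac{\EE\,\phi(W_q)}{\phi(1)},\qquad
\EE\, W_q=\frac{\mu(q)\mu(q^\circ)}{(2\pi)^n}.
\end{equation}
By (\ref{IS}), $(m/2\pi)^n\le\EE\, W_q\le1$ for every $q\in\cD\cap\cL$.

Flattening a positively curved piece of the boundary of a convex body lowers its volume product \cite{rsw}. The example in the next proof flattens the Gaussian everywhere, at the scale $\alpha^{-1/2}$.

\begin{thm}\label{gauss}
Let $n\ge1$ and $c>0$, and let $\phi:(0,\infty)\to(0,\infty)$ be convex.

\noindent{\rm(i)} For every $\alpha>1$, one has $\kappa^n\le\Theta_\alpha(\gamma_n\circ c)\le(4/5)^n$.

\noindent{\rm(ii)} If $s\mapsto\log\phi(e^s)$ is also convex, then $\kappa^n\le\Theta_\phi(\gamma_n\circ c)\le1$.

\noindent{\rm(iii)} If $\phi$ is differentiable at $c^n$, then $\Theta_\phi(\gamma_n\circ c)=1$ if and only if $\phi'(c^n)\le0$.
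\end{thm}

\begin{proof}
(i) The lower bound is Theorem \ref{pinched} with $a=b$. We give the construction for the upper bound for all $\alpha\ge1$, since (iii) uses $\alpha=1$.

Let $\ell>0$, $\xi\in[0,\ell)$ and $\Gamma=\xi+\ell\mathbb Z$. Let $\delta(x)$ be the distance from $x\in\R$ to $\Gamma$. Define $q_\xi=e^{-\psi}$ by
$$\psi(x)=\max_{j\in\Gamma}\Big(jx-\frac{j^2}2\Big)=\frac{x^2}2-\frac{\delta(x)^2}2 .$$
Then $\psi^*$ is the piecewise linear interpolant of $y^2/2$ at the points of $\Gamma$:
$$\psi^*(y)=\frac{y^2}2+\frac{\ell^2}8-\frac12\Big(\frac\ell2-\delta(y)\Big)^2 .$$
With $G$ one-dimensional, put
$$A(\xi)=\EE\big[(q_\xi/\gamma_1)(G)^\alpha\big],\qquad A^\circ(\xi)=\EE\big[(q_\xi^\circ/\gamma_1)(G)^\alpha\big].$$
Jensen's inequality gives
$$(\EE\, W_{q_\xi})^\alpha\le\EE\, W_{q_\xi}^\alpha\le A(\xi)A^\circ(\xi).$$
Let $\tau=\alpha\ell^2/8$ and $\iota(\tau)=\int_0^1e^{\tau u^2}du$. If $\xi$ is uniform on $[0,\ell)$, then $2\delta(x)/\ell$ is uniform on $[0,1]$ for every fixed $x$. So the averages of $A$ and $A^\circ$ over $\xi$ are $\iota(\tau)$ and $e^{-\tau}\iota(\tau)$. By the Cauchy-Schwarz inequality applied to $\sqrt{AA^\circ}$, some $\xi$ satisfies
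\begin{equation}\label{shift}
A(\xi)A^\circ(\xi)\le e^{-\tau}\iota(\tau)^2 .
\end{equation}
Choose $\ell$ so that $\tau=1$. Since $\iota(1)=\sum_{j\ge0}\frac1{j!(2j+1)}<1.47$, the right side of (\ref{shift}) is less than $4/5$. In particular $\EE\, W_{q_\xi}<1$, so $q_\xi\in\cD$. The $n$-th tensor power of $q_\xi$ gives the upper bound.

\vskip2mm\noindent(ii) There is a real number $\alpha$ such that $\phi(t)\ge\phi(1)t^\alpha$ for all $t>0$. If $\alpha>1$, apply (i). If $\alpha\le1$, then every $q\in\cD\cap\cL$ satisfies
$$\EE\,\phi(W_q)\ge\phi(\EE\, W_q)\ge\phi(1)(\EE\, W_q)^\alpha\ge\phi(1)\,\EE\, W_q\ge\phi(1)\,\kappa^n .$$

\noindent(iii) If $\phi'(1)\le0$, then $\EE\,\phi(W_q)\ge\phi(1)+\phi'(1)(\EE\, W_q-1)\ge\phi(1)$ for every $q\in\cD\cap\cL$.

Suppose that $\phi'(1)>0$. Take $\alpha=1$ and $\tau$ small in (\ref{shift}), and let $q$ be the $n$-th tensor power of $q_\xi$. Then $|\log W_q|\le n\tau$ and $\EE\, W_q\le1-n\tau/3+O(\tau^2)$. So for small $\tau$ we have $q\in\cD$ and
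$$\EE\,\phi(W_q)\le\phi(1)-\phi'(1)\,n\tau/3+o(\tau)<\phi(1). \qedhere$$
\end{proof}

The hypotheses of (ii) are preserved by sums and positive multiples. They hold, for instance, for $e^t$, for $t+1/t$, and for nonzero polynomials with nonnegative coefficients. The next example shows that convexity alone is not enough.

\begin{thm}\label{tail}
For every $n\ge1$, the infimum of $\Theta_\phi(\gamma_n)$ over all increasing, strictly convex functions $\phi:(0,\infty)\to(0,\infty)$ is zero.
\end{thm}

\begin{proof}
Let $R\ge1$. On the line, let $q_R(x)=\gamma_1(x)$ for $|x|\le R$ and $q_R(x)=e^{R^2/2-R|x|}$ otherwise. This function is even and log-concave, $q_R\ge\gamma_1$, and $q_R^\circ=\gamma_1\mathbf 1_{[-R,R]}$. Put $q=q_R\otimes\gamma_{n-1}\in\cD\cap\cL$ and
$$\delta=\sqrt{2/\pi}\int_R^\infty\gamma_1\,dx.$$
Then $\mu(q^\circ)/\mu(\gamma_n)=1-\delta$, so $W_q\ge1-\delta$. The standard estimate $\int_R^\infty\gamma_1\ge R\gamma_1(R)/(1+R^2)$ gives
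$$\frac{\mu(q)}{\mu(\gamma_n)}-1=\sqrt{\frac2\pi}\,\frac{\gamma_1(R)}R-\delta\le\frac\delta{R^2}.$$
Hence $\EE(W_q-1+\delta)_+=\EE\, W_q-1+\delta\le\delta/R^2$. Take
$$\phi(t)=(t-1+\delta)_++\frac\delta{R^2}\sqrt{1+t^2}.$$
Then $\phi(1)\ge\delta$ and $\EE\,\phi(W_q)\le3\delta/R^2$. So $\Theta_\phi(\gamma_n)\le3/R^2$, and $R$ is arbitrary.
\end{proof}

\noindent{\bf Remark.} The question in \cite{hy} also concerns $\dO$, where $q$ need not be log-concave. That part has an elementary answer: for every convex $\phi:(0,\infty)\to(0,\infty)$,
$$\dO(\gamma_n\circ c)=\Big(\frac{\sqrt{2\pi}}c\Big)^n\inf_{0<t\le c^n}\phi(t).$$
Indeed, let $c=1$. Jensen's inequality gives ``$\ge$''. Given $0<t<1$, choose $\lambda>1$ with $\int\min\{\gamma_n,1/\lambda\}=t\,\mu(\gamma_n)$, and put $q_\ee(x)=\max\{\gamma_n(x),\lambda(1-|x|/\ee)\}$. Then
$$\min\{\gamma_n(y),e^{-\ee|y|}/\lambda\}\le q_\ee^\circ(y)\le\min\{\gamma_n(y),1/\lambda\}.$$
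As $\ee\to0$, the variables $W_{q_\ee}$ tend to $t$ almost surely and stay in a compact subset of $(0,\infty)$. So $q_\ee\in\cD$ for small $\ee$, and $\EE\,\phi(W_{q_\ee})\to\phi(t)$.

\section{A Bourgain-Milman inequality relative to an ellipsoid}

In this section $n\ge2$, and $K\subset\R^n$ is a convex body with the origin in its interior. Its support and radial functions are $h_K$ and $\rho_K$. The spherical measure $\sigma$ on $S^{n-1}$ has total mass $n\omega_n$. The symbols $c_j$ and $C_j$ denote positive absolute constants. We use $\omega_n/2\le\omega_{n-1}\le n\omega_n/2$, and absorb powers of $n$ into exponential factors.

\subsection{Dual caps}

As in \cite{afm}, the following estimate comes from applying (\ref{BM}) to the bases of two caps.

\begin{lem}\label{caps}
Let $x_0\in K$ and $z\in K^\circ$ satisfy $\langle x_0,z\rangle=1$. For $0<t\le1/2$, put
$$T=\{x\in K:\langle x,z\rangle>1-t\},\qquad S=\{y\in K^\circ:\langle x_0,y\rangle>1-t\}.$$
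Then $V_n(T)V_n(S)\ge c_1^n\,\omega_n^2\,t^{n+1}$.
\end{lem}

\begin{proof}
Apply to $K$ a linear map that takes $x_0$ to $e_n$ and $z^\perp$ onto $e_n^\perp$. Then $x_0=z=e_n$, and the product of the volumes is unchanged. The set
$$T_0=\{x'\in\R^{n-1}:(x',1-t)\in K\}$$
is a convex body with the origin in its interior. We claim that $y=(t(1-t)y',\,1-t)$ belongs to $K^\circ$ for every $y'\in T_0^\circ$.

Let $x=(x',x_n)\in K$, so that $x_n\le1$. If $x_n\ge1-t$, the segment from the origin to $x$ shows that $(1-t)x'/x_n\in T_0$. Hence
$$\langle x,y\rangle\le tx_n+(1-t)x_n\le1.$$
If $x_n<1-t$, the segment from $x$ to $e_n$ shows that $tx'/(1-x_n)\in T_0$. Hence
$$\langle x,y\rangle\le(1-t)(1-x_n)+(1-t)x_n\le1.$$
This proves the claim.

Up to null sets, $T$ and $S$ therefore contain cones with apex $e_n$ and height $t$, whose bases are translates of $T_0$ and $t(1-t)T_0^\circ$. By (\ref{BM}) in dimension $n-1$,
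$$V_n(T)V_n(S)\ge\frac{t^2}{n^2}\,\big(t(1-t)\big)^{n-1}c_0^{n-1}\omega_{n-1}^2\ge c_1^n\,\omega_n^2\,t^{n+1}.\qedhere$$
\end{proof}

\subsection{The inequality for convex bodies}

\begin{thm}\label{body}
There is an absolute constant $C\ge1$ such that, for every convex body $K\subset\R^n$ with the origin in its interior and every ellipsoid $\cE$ centered at the origin,
$$\frac{\omega_n^2}{V_n(K^\circ)}\le V_n(\cE)+C^n\,V_n(K\setminus\cE).$$
\end{thm}

\begin{proof}
An invertible linear map multiplies all three terms by the same factor, so assume that $\cE=B$. We may also assume that $V_n(K^\circ)<\omega_n$.

Let $x$ be a point of $K$ of largest norm. If $|x|>2$, then $\frac34x+\frac14K\subset K\setminus B$. In that case $V_n(K\setminus B)\ge4^{-n}V_n(K)$, and (\ref{BM}) finishes the proof. So let $K\subset2B$. Then $V_n(K^\circ)\ge2^{-n}\omega_n$, and
$$\frac{\omega_n^2}{V_n(K^\circ)}-\omega_n\le2^n\big(\omega_n-V_n(K^\circ)\big).$$
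It is now enough to prove that
\begin{equation}\label{balance}
V_n(B\setminus K^\circ)\le V_n(K^\circ\setminus B)+C_3^n\,V_n(K\setminus B).
\end{equation}
The coefficient of $V_n(K^\circ\setminus B)$ must be $1$ here. We achieve this with two families of disjoint sets, one in $K$ and one in $K^\circ$.

\vskip2mm\noindent{\it Step 1: a covering.} For $u\in S^{n-1}$, put $r(u)=\sqrt{(h_K(u)-1)_+}\in[0,1]$. In polar coordinates,
\begin{equation}\label{polar}
V_n(B\setminus K^\circ)=\frac1n\int(1-h_K^{-n})_+\,d\sigma\le\int r^2\,d\sigma .
\end{equation}
Call $u$ a \emph{peak} if $r(u)>0$ and
$$r(v)\le r(u)+|u-v|/5\qquad\text{for all }v\in S^{n-1}.$$
Peaks are found as in Ekeland's variational principle \cite{eke}. Given $v$ with $r(v)>0$, let $u$ maximize the continuous function $r(\cdot)-|\cdot-v|/5$. Then
\begin{equation}\label{ekeland}
r(v)+|u-v|/5\le r(u),
\end{equation}
and $u$ is a peak by the triangle inequality.

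Choose a maximal family of peaks $u_i$, with $r_i=r(u_i)$, such that the sets
$$U_i=\{v\in S^{n-1}:|v-u_i|<2r_i\}$$
are pairwise disjoint. The family is at most countable. By maximality, every peak $u$ satisfies $|u-u_i|\le2r(u)+2r_i$ for some $i$. As $u_i$ is a peak, $r(u)\le r_i+\frac25(r(u)+r_i)$. Thus $r(u)\le3r_i$ and $|u-u_i|\le8r_i$.

Combining this with (\ref{ekeland}), every $v$ with $r(v)>0$ has an index $i$ such that $r(v)\le3r_i$ and $|v-u_i|\le23r_i$. Also, $\sigma\{v:|v-u|\le s\}\le\omega_{n-1}(\pi s/2)^{n-1}$ for every $s>0$. So (\ref{polar}) gives
\begin{equation}\label{cover}
V_n(B\setminus K^\circ)\le C_1^n\sum_ib_i,\qquad\text{where } b_i=\omega_nr_i^{n+1}.
\end{equation}

\noindent{\it Step 2: disjoint subsets of $K\setminus B$.} Put
$$T_i=\{x\in K:\langle x,u_i\rangle>1\}\subset K\setminus B.$$
For $x\in T_i$ and $v=x/|x|$,
$$\tfrac12|v-u_i|^2=1-\langle v,u_i\rangle<1-\frac1{|x|}\le|x|-1\le r(v)^2\le\Big(r_i+\frac{|v-u_i|}5\Big)^2 .$$
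Since $1/\sqrt2-1/5>1/2$, this forces $|v-u_i|<2r_i$, that is, $v\in U_i$. Hence the sets $T_i$ are pairwise disjoint. The same display shows that
\begin{equation}\label{norm}
|x|\le1+(7r_i/5)^2\le1+2r_i^2\qquad\text{for }x\in T_i .
\end{equation}

\noindent{\it Step 3: disjoint subsets of $K^\circ$.} Choose $x_i\in K$ with $\langle x_i,u_i\rangle=h_K(u_i)=1+r_i^2$. Put
$$z_i=\frac{u_i}{1+r_i^2}\in K^\circ,\qquad t_i=\frac{r_i^2}{1+r_i^2}\le\frac12 .$$
Then $\langle x_i,z_i\rangle=1$ and $x_i\in T_i=\{x\in K:\langle x,z_i\rangle>1-t_i\}$. Define
$$S_i=\{y\in K^\circ:\langle x_i,y\rangle>1-t_i\},\qquad S_i'=\tfrac12(z_i+S_i)\subset S_i .$$
Lemma \ref{caps} and $t_i\ge r_i^2/2$ give
\begin{equation}\label{product}
V_n(T_i)V_n(S_i')\ge c_2^n\,b_i^2 .
\end{equation}

Let $j\ne i$. By Step 2, $x_j\notin T_i$, so $\langle x_i-x_j,z_i\rangle\ge t_i$. For $y\in S_i$ we have $\langle x_i-x_j,y\rangle>-t_i$. Thus the linear function $\langle x_i-x_j,\cdot\rangle$ is positive on $S_i'$. By symmetry it is negative on $S_j'$. So the sets $S_i'$ are pairwise disjoint.

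By (\ref{norm}), every $y\in S_i$ satisfies
$$\Big\langle y,\frac{x_i}{|x_i|}\Big\rangle\ge\frac{1-r_i^2}{1+2r_i^2}\ge1-3r_i^2 .$$
Hence $S_i\cap B$ lies in a cylinder of height $3r_i^2$ and radius $\sqrt6\,r_i$, and
\begin{equation}\label{inside}
V_n(S_i'\cap B)\le C_2^n\,b_i .
\end{equation}

\noindent{\it Step 4: summation.} Let $\Lambda=C_1^n+C_2^n$. By (\ref{product}) and the arithmetic-geometric mean inequality,
$$\Lambda b_i\le V_n(S_i')+\Lambda^2c_2^{-n}\,V_n(T_i).$$
Together with (\ref{inside}), this gives
$$C_1^nb_i\le V_n(S_i'\setminus B)+\Lambda^2c_2^{-n}\,V_n(T_i).$$
Sum over $i$. By (\ref{cover}) and the disjointness proved in Steps 2 and 3, we obtain (\ref{balance}).
\end{proof}

\noindent{\bf Remark.} The factor $C^n$ cannot be replaced by a subexponential one. Taking $K=[-1,1]^n$ and shrinking $\cE$ shows that it must be at least $n!\,\omega_n^2/4^n=(\pi/2+o(1))^n$.

Nor can $\cE$ be an arbitrary symmetric convex body. The theorem can be written as
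$$\frac1{V_n(K^\circ)}-\frac1{V_n(\cE^\circ)}\le\frac{C^n}{\omega_n^2}\,V_n(K\setminus\cE).$$
Let $K=[-1,1]^2$, and replace $\cE$ by $\{x\in K:|x_1|+|x_2|\le2-\ee\}$ with $\ee$ small. The left side is then $\ee/4$, while the area removed from $K$ is $2\ee^2$.

\subsection{The dual Orlicz geominimal surface area of an ellipsoid}

Let $\phi:(0,\infty)\to(0,\infty)$ be such that $\phi_n(t)=\phi(t^{1/n})$ is convex. Following \cite{hy,ye}, the dual Orlicz geominimal surface area of $K$ is
$$\dG(K)=\inf_L\int_{S^{n-1}}\phi\Big(\frac{\rho_L}{\rho_K}\Big)\rho_K^n\,d\sigma .$$
Here $L$ runs over the convex bodies with $V_n(L^\circ)=\omega_n$ and centroid at the origin. In \cite{ye}, bodies with Santal\'o point at the origin are admitted as well, and the proof below covers both conventions. The quantity is invariant under volume preserving linear maps.

\begin{cor}\label{ellipsoid}
Let $C$ be the constant of Theorem \ref{body}. If $\phi_n$ is convex and $\cE$ is an ellipsoid centered at the origin, then
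$$C^{-n}\le\frac{\dG(\cE)}{nV_n(\cE)\,\phi_n\big(\omega_n/V_n(\cE)\big)}\le1 .$$
\end{cor}

\begin{proof}
Assume that $\cE=\lambda B$, and put $F(t)=\phi_n(t/\lambda^n)$. The ratio equals $\inf_L\EE F(W)/F(1)$, where $W=\rho_L(U)^n$ and $U$ is uniform on $S^{n-1}$. The choice $L=B$ gives the upper bound.

For the lower bound, apply Theorem \ref{body} to $L$ and the ball $s^{1/n}B$. Since $V_n(L^\circ)=\omega_n$, we get
\begin{equation}\label{hinge}
\EE(W-s)_+\ge C^{-n}(1-s)
\end{equation}
for $s>0$. Letting $s\to0$ gives $\EE\, W\ge C^{-n}$, so (\ref{hinge}) also holds for $s\le0$.

Let $\beta$ be a subgradient of $F$ at $1$. If $\beta>0$, then $F(t)\ge\beta(t-s)_+$ with $s=1-F(1)/\beta$. Hence (\ref{hinge}) gives $\EE F(W)\ge C^{-n}F(1)$. If $\beta\le0$, we use the Blaschke-Santal\'o inequality $V_n(L)V_n(L^\circ)\le\omega_n^2$, which says that $\EE\, W\le1$. Then $\EE F(W)\ge F(1)+\beta(\EE\, W-1)\ge F(1)$.
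\end{proof}

The case $\beta>0$ uses no centering of $L$. Taking $F(t)=t^{s/n}$, we obtain, for every $s\ge n$ and every convex body $K$ with the origin in its interior,
$$\Big(\frac1{n\omega_n}\int_{S^{n-1}}\rho_K^{\,s}\,d\sigma\Big)^{1/s}\Big(\frac{V_n(K^\circ)}{\omega_n}\Big)^{1/n}\ge C^{-n/s}.$$
This is an inverse Santal\'o inequality for dual quermassintegrals whose constant tends to $1$ as $s/n\to\infty$.

\section{Closing Remarks}

For power functions, (\ref{summary}) determines how much the bound of \cite{hy} can be improved, up to the base of the exponential. At Gaussian measures the possible gain is exponential in $n$, and its size is uniform in $\alpha$. At the worst log-concave measures there is a further factor $\alpha^{-n}$. We have not found the best bases, and so we have not computed $\dG(\gamma_n\circ c)$ exactly for these functions.

Theorem \ref{tail} and Corollary \ref{ellipsoid} also mark a limit of the analogy between Gaussian measures and ellipsoids. One constant $C^n$ serves all convex functions $\phi_n$ for an ellipsoid, while the tails of the Gaussian rule out such a constant. It remains open to determine the order of $\Theta_\phi(\gamma_n)$ for a general convex $\phi$ outside the class in Theorem \ref{gauss}(ii).

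\end{document}
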